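# A Full-Step Primal-Dual Interior-Point Algorithm for Weighted Centers in Symmetric Optimization, with Logarithmic Dependence on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a full-Newton-step method for the weighted center equation $x\circ s=\bar v^2$ of linear optimization over a symmetric cone of rank $r$. The target $\bar v$ is any interior point of the cone, and the start is any strictly feasible pair. If the start lies on a weighted path whose target has condition number $\kappa$, the method approximates the point of that path with duality gap $\epsilon$ in $O(\sqrt r\log(\kappa\langle x^0,s^0\rangle/\epsilon))$ iterations, leaving the path in between. Kheirfam's bound is linear in $\kappa$, and the known logarithmic bounds do not produce this weighted center. The proof shows that the Lyapunov map $x\mapsto-L(x)^{-1}\bar v^2$, suitably normalized, is a self-concordant monotone operator with an absolute constant. For semidefinite problems with $m$ constraints, a variant based on the Song–Zhang barrier replaces $\sqrt r$ by $\sqrt m$, up to logarithmic factors.

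**Keywords** Symmetric cone optimization · Weighted complementarity · Target-following · Full Newton step · Polynomial complexity

**Mathematics Subject Classification** 90C51 · 90C33

## 1 Introduction

Throughout, $(\mathcal J,\circ)$ is a Euclidean Jordan algebra (EJA) of rank $r$, with inner product $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$ and cone of squares $\mathcal K$. The primal and dual problems of symmetric cone optimization (SCO) are

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\tag{CP}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},\tag{CD}$$

where $A:\mathcal J\to\mathbb R^m$ is onto. The *weighted center* of a target $\bar v\in\operatorname{int}\mathcal K$ is the feasible pair satisfying

$$x\circ s=\bar v^2.\tag{1.1}$$

The centers of the targets $t\bar v$, $t>0$, form a *weighted path*.

For linear optimization (LO), target-following methods were developed by Jansen et al. [7], and Darvay [5] gave a weighted-path-following method with new directions. Potra [16] formulated (1.1) over EJAs as the weighted complementarity problem and gave polynomial interior-point methods (IPMs) for its monotone linear case on the nonnegative orthant. On other symmetric cones, existence and uniqueness were studied by Monteiro and Pang [12], Yoshise [21] and Chi et al. [2]. The Newton direction for (1.1) is that of Alizadeh et al. [1]. Monteiro [11] proved a polynomial bound for it near the central path of a semidefinite problem.

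Kheirfam [9] defined the weighted path of SCO by (1.1) and extended Darvay's method using full Nesterov–Todd (NT) steps [15]. His main theorem states that a duality gap of at most $\epsilon$ is reached in

$$O\Big(\sqrt r\,\kappa\log\frac{\langle x^0,s^0\rangle}{\epsilon}\Big),\qquad \kappa=\frac{\lambda_{\max}(\bar v^0)}{\lambda_{\min}(\bar v^0)},\tag{1.2}$$

iterations. If only a small gap is wanted, better bounds are known. Moving to the central path first makes the dependence on the initial weights logarithmic; see [7] for LO and Chua [3, 4] for semidefinite and symmetric cones. For semidefinite problems, Song and Zhang [19] recently replaced $\sqrt r$ by $\sqrt m$, up to logarithmic factors.

These methods do not solve (1.1) on a general symmetric cone. Chua's centers are defined through triangular factorizations, and those of Sturm and Zhang [20] through eigenvalues. The steps in [9] linearize an NT-scaled equation, which is not equivalent to (1.1) for general $\bar v$ (Remark 3.1). To our knowledge, no polynomial iteration bound has been proved for an IPM that solves (1.1) with an arbitrary target.

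We prove such bounds. An iteration solves one linear system exactly and takes the full step.

1. From any strictly feasible pair, the region of quadratic convergence of any weighted center is reached in $O(\sqrt r\log(2\beta/\lambda))$ iterations (Theorem 5.2). Here $\beta$ is the larger root-mean-square eigenvalue of the target and the scaled starting point, and $\lambda$ is the smallest eigenvalue of the two.
2. In particular, (1.2) improves to $O(\sqrt r\log(\kappa\langle x^0,s^0\rangle/\epsilon))$, and the output approximates the point of the weighted path with gap $\epsilon$ (Corollary 5.1).
3. From a start on the path, staying near it throughout costs $O\big(\frac{\|\bar v^0\|_F}{\lambda_{\min}(\bar v^0)}\log\frac{\langle x^0,s^0\rangle}{\epsilon}\big)$ iterations. For straight steps this is optimal in the worst case (Proposition 6.1).
4. Given a $\vartheta$-self-concordant barrier for the primal or dual feasible set, $\sqrt r$ in item 1 can be replaced by $\sqrt\vartheta$, up to logarithmic factors (Theorem 5.3).

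Our steps are unscaled Newton steps for (1.1), rather than NT steps. The detour through the central path comes from [7], and self-concordant monotone operators from Nesterov and Nemirovskii [14, Chap. 7]. The new ingredient is that the operator underlying (1.1) is self-concordant independently of $\kappa$.

Section 2 collects facts on EJAs. The search directions and the algorithm are given in Sects. 3 and 4, and are analyzed in Sect. 5. Section 6 contains the lower bound, and Sect. 7 concludes.

## 2 Euclidean Jordan Algebra

We write $e$ for the identity, $L(u)x=u\circ x$, $P(u)=2L(u)^2-L(u^2)$ and $\|u\|_F^2=\langle u,u\rangle$. The polarization of $P$ is
$$P(u,z)=L(u)L(z)+L(z)L(u)-L(u\circ z).$$
The relation $x\preceq s$ means $s-x\in\mathcal K$, and $\pm h\preceq x$ means $-x\preceq h\preceq x$.

**Lemma 2.1** (Chaps. II–IV in [6]) *Let $a,u\in\mathcal J$, and let $u_i$ be the eigenvalues of $u$.*

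(i) *$\mathcal K$ is self-dual, $L(u)$ and $P(u)$ are self-adjoint, $P(u)\mathcal K\subseteq\mathcal K$, and $P(u^2)=P(u)^2$.*

(ii) *On the Peirce spaces of a Jordan frame of $u$, the operators $L(u)$ and $P(u)$ act as the scalars $(u_i+u_j)/2$ and $u_iu_j$.*

(iii) *$D=L(u)L(a)-L(a)L(u)$ is a skew-adjoint derivation of $\mathcal J$.*

Let $x\in\operatorname{int}\mathcal K$. By (ii), $L(x)^{-1}=\int_0^\infty P(\exp(-tx/2))\,dt$, so

$$L(x)^{-1}\mathcal K\subseteq\mathcal K.\tag{2.1}$$

Bounding the largest eigenvalue of $P(x^{-1/2})p$ by its trace gives

$$p\preceq\langle x^{-1},p\rangle\,x\qquad(p\in\mathcal K).\tag{2.2}$$

**Lemma 2.2** ([15, 17]) *Let $x,s\in\operatorname{int}\mathcal K$. The scalings $(x,s)\mapsto(P(u)^{-1}x,P(u)s)$, $u\in\operatorname{int}\mathcal K$, preserve the eigenvalues of $P(x^{1/2})s$. One of them maps $(x,s)$ to a pair $(v,v)$.*

We call $v$ the NT-scaled point. It satisfies $\|v\|_F^2=\langle x,s\rangle$.

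**Lemma 2.3** *Let $D$ be as in Lemma 2.1 and $M=P(a)P(u)+P(u)P(a)-2P(a\circ u)$. Then*
$$4D^2x=Mx-x\circ Me\qquad(x\in\mathcal J).$$

*Proof* By Macdonald's theorem [10], a polynomial identity in three variables that is linear in one of them holds in all Jordan algebras if it holds in all special ones. We may therefore compute in an associative algebra, with $a\circ u=(au+ua)/2$.

Put $\omega=ua-au$. Then $4Dx=\omega x-x\omega$, so $16D^2x=2\omega^2\circ x-2\omega x\omega$. Expanding gives $\omega x\omega=-2Mx$, and in particular $\omega^2=-2Me$. □

The next lemma is needed only in Sect. 5.7.

**Lemma 2.4** *Let $\Lambda=3+\log_2r$ and $x\in\operatorname{int}\mathcal K$. If $\pm x\circ u\preceq x$, then $P(u)x\preceq\Lambda^2x$.*

*Proof* We may assume that $\mathcal J$ is simple. If its rank is at most three, Lemma 2.1(ii) gives
$$\langle x^{-1},P(u)x\rangle\le2\langle x^{-1}\circ u,x\circ u\rangle=2\|P(x^{-1/2})(x\circ u)\|_F^2\le6,$$
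and (2.2) applies.

Otherwise, by the classification [6, Chap. V], we can represent $x,u$ by complex Hermitian matrices $X,U$ of order $n\le2r$. The matrix $Z=X^{-1/2}UX^{1/2}$ has real spectrum, and $\|Z+Z^*\|\le2$ in the operator norm. Kahan [8] proved that every $n\times n$ matrix with real spectrum satisfies $\|Z-Z^*\|\le(\log_2n+0.038)\|Z+Z^*\|$. Hence $\|Z\|\le\Lambda$, that is, $UXU\preceq\Lambda^2X$. □

## 3 The Weighted Path and the Search Directions

We assume that a strictly feasible pair $(x^0,s^0)$ is given, and we suppress $y$, which is determined by $s$. Newton's method for (1.1) reads

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad x\circ\Delta s+s\circ\Delta x=\bar v^2-x\circ s.\tag{3.1}$$

The full step is $x^+=x+\Delta x$, $s^+=s+\Delta s$. System (3.1) can be singular at some strictly feasible pairs. We will show that it is nonsingular in a neighborhood of fixed radius around every weighted center.

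*Remark 3.1* NT scaling changes equation (1.1). In the algebra of symmetric $2\times2$ matrices, take
$$\bar v^2=\frac12\begin{pmatrix}\kappa^2+1&\kappa^2-1\\ \kappa^2-1&\kappa^2+1\end{pmatrix},\qquad x=\begin{pmatrix}1&0\\0&\xi\end{pmatrix},\qquad s=L(x)^{-1}\bar v^2 .$$
Then (1.1) holds, and $\bar v$ has eigenvalues $\kappa$ and $1$. The matrix $P(x^{1/2})s$ has diagonal entries $(\kappa^2+1)/2$ and off-diagonal entries $(\kappa^2-1)\sqrt\xi/(1+\xi)$. As $\xi\to0$, the NT-scaled point $v$ therefore tends to $\sqrt{(\kappa^2+1)/2}\,e$. So the measure $\|\bar v-v\|_F/\lambda_{\min}(\bar v)$ of [9] can be of order $\kappa$ at an exact weighted center.

For $w\in\mathcal K$ and $x\in\operatorname{int}\mathcal K$, define
$$g=g(x)=L(x)^{-1}w.$$
With $w=\bar v^2$, equation (1.1) becomes $s=g(x)$. From (2.1) and by differentiation,

$$\lambda_{\min}(w)x^{-1}\preceq g\preceq\lambda_{\max}(w)x^{-1},\qquad g'(x)h=-L(x)^{-1}(g\circ h).\tag{3.2}$$

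We also use the quadratic form

$$B(u)=\langle w,u^2\rangle+\langle g,P(u)x\rangle.\tag{3.3}$$

Both terms are nonnegative, and both are linear and nondecreasing in $w$. The definition of $P(u)$ and the equation $x\circ g=w$ give

$$B(u)=2\langle g\circ u,x\circ u\rangle=-2\langle h,g'(x)h\rangle,\qquad h=x\circ u.\tag{3.4}$$

Thus $-g$ is monotone; this positivity is known from [18, 21]. We write
$$\nu(h)=B(L(x)^{-1}h)^{1/2}$$
for the associated seminorm on directions.

## 4 An Interior-Point Algorithm

Let $\bar v\in\operatorname{int}\mathcal K$ and $w=\bar v^2$. We use the local norm $\|h\|_x=\nu(h)/\lambda_{\min}(\bar v)$ and the proximity measure

$$\delta(x,s;\bar v)=\max_{u\ne0}\frac{\langle u,x\circ s-w\rangle}{\lambda_{\min}(\bar v)\sqrt{B(u)}}=\frac1{\lambda_{\min}(w)}\max_{\|h\|_x\le1}\langle h,s-g(x)\rangle.\tag{4.1}$$

For $\bar v=\beta e$ we have $g=\beta^2x^{-1}$ and $\|h\|_x^2=2\langle h,P(x)^{-1}h\rangle$. We then recover the classical measure

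$$\delta(x,s;\beta e)=\tfrac1{\sqrt2}\|\beta^{-2}P(x^{1/2})s-e\|_F.\tag{4.2}$$

The algorithm moves the target along a polygonal curve $\Gamma\subset\operatorname{int}\mathcal K$, whose length is measured by
$$\ell(\Gamma)=\int_\Gamma\frac{\|d\bar v\|_F}{\lambda_{\min}(\bar v)}.$$

**Algorithm 1** A full-step target-following algorithm

> **Input:** threshold $\tau=1/150$ and update parameter $\theta=1/1000$;
> a polygonal curve $\Gamma\subset\operatorname{int}\mathcal K$ with initial point $\bar v$;
> a strictly feasible pair $(x,s)$ with $\delta(x,s;\bar v)\le\tau$.
>
> **while** the end of $\Gamma$ has not been reached
> 1. advance $\bar v$ along $\Gamma$ by Euclidean arc length $\theta\lambda_{\min}(\bar v)$, or to the end of $\Gamma$ if that is nearer;
> 2. solve (3.1);
> 3. set $(x,y,s):=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$.
>
> **endwhile**

The algorithm uses no line search and never evaluates $\delta$.

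## 5 Analysis of the Algorithm

### 5.1 Self-Concordance

In this subsection $w\in\mathcal K$ and $x\in\operatorname{int}\mathcal K$ are arbitrary. We write $B(\cdot,\cdot)$ for the symmetric bilinear form of $B$.

**Lemma 5.1** *If $0\preceq p\preceq\alpha x$ and $\langle g,p\rangle\le\alpha$, then $\nu(p)\le2\alpha$, and $|\langle p,g'(x)k\rangle|\le3\alpha\,\nu(k)$ for all $k\in\mathcal J$.*

*Proof* For every $z\in\mathcal J$, the quadratic
$$t\mapsto\langle g,P(z-te)p\rangle=\langle g,P(z)p\rangle-2t\langle g,z\circ p\rangle+t^2\langle g,p\rangle$$
is nonnegative. Since $\langle g,P(z)p\rangle\le\alpha B(z)$, it follows that
$$|\langle g,z\circ p\rangle|\le\alpha\sqrt{B(z)}.$$
For $z=L(x)^{-1}p$, (3.4) gives $B(z)=2\langle g,z\circ p\rangle$, and hence $\nu(p)\le2\alpha$. With this $z$ and $k=x\circ a$, polarizing (3.4) gives
$$-\langle p,g'(x)k\rangle=\langle g\circ z,x\circ a\rangle=B(z,a)-\langle g,a\circ p\rangle.$$
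The last two terms are at most $2\alpha\nu(k)$ and $\alpha\nu(k)$ in absolute value. □

Now let $\mathcal U\subseteq\mathcal J$ be a subspace with a Euclidean norm $|\cdot|$ such that

$$B(u)\le|u|^2,\qquad P(u)x\preceq|u|^2x\qquad(u\in\mathcal U).\tag{5.1}$$

Then

$$\pm u\preceq|u|e,\qquad\pm x\circ u\preceq|u|x.\tag{5.2}$$

For the first relation, pair the second inequality of (5.1) with each idempotent in a Jordan frame of $u$. For the second, take $|u|=1$ and expand $P(e\mp u)x\succeq0$.

The following lemma is the central estimate.

**Lemma 5.2** *Under (5.1), $\nu(u\circ(x\circ a))\le3|u|\,|a|$ for all $a,u\in\mathcal U$.*

*Proof* Let $z\in\mathcal U$. We have $z^4\preceq|z|^2z^2$ and $P(z^2)x=P(z)P(z)x\preceq|z|^2P(z)x$. Hence $\sqrt{B(z^2)}\le|z|^2$. Lemma 5.1 gives $\nu(P(z)x)\le2|z|^2$. Since $2L(z)^2x=P(z)x+x\circ z^2$, we obtain $\nu(L(z)^2x)\le\frac32|z|^2$.

Assume $|a|=|u|=1$. Apply these bounds to $z=u\pm a$ and use $|u+a|^2+|u-a|^2=4$. This gives

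$$B(a\circ u)\le1,\qquad\nu\big(u\circ(a\circ x)+a\circ(u\circ x)\big)\le3.\tag{5.3}$$

It remains to prove $\nu(Dx)\le3$ for $D=L(u)L(a)-L(a)L(u)$. Put $z=L(x)^{-1}Dx$, which need not lie in $\mathcal U$. As $D$ is a derivation, $Dw=g\circ Dx+x\circ Dg$. By (3.4) and skew-adjointness,

$$\tfrac12B(z)=\langle z,g\circ Dx\rangle=\langle z,Dw\rangle-\langle Dx,Dg\rangle=-\langle w,Dz\rangle+\langle g,D^2x\rangle.\tag{5.4}$$

To bound the first term, note that $2Dz=P(u,z)a-P(a,z)u$. Since $\pm a\preceq e$, we have $|\langle w,P(q)a\rangle|\le\langle w,q^2\rangle$ for all $q\in\mathcal J$. Polarization gives
$$|\langle w,P(u,z)a\rangle|\le\langle w,u^2\rangle^{1/2}\langle w,z^2\rangle^{1/2}\le\sqrt{B(z)}.$$
The same holds with $a$ and $u$ exchanged. Thus $|\langle w,Dz\rangle|\le\sqrt{B(z)}$.

To bound the second term, apply Lemma 2.3 and discard the nonpositive contributions:
$$4\langle g,D^2x\rangle=\langle g,Mx\rangle-\langle w,Me\rangle\le\langle g,P(a)P(u)x\rangle+\langle g,P(u)P(a)x\rangle+2\langle w,(a\circ u)^2\rangle.$$
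By (5.1) and (5.3), the right side is at most $1+1+2$.

So (5.4) gives $\frac12B(z)\le\sqrt{B(z)}+1$. Therefore $\nu(Dx)=\sqrt{B(z)}\le1+\sqrt3<3$. □

Let $\partial_k$ denote the derivative with respect to $x$ in the direction $k$.

**Lemma 5.3** *Assume (5.1). Let $h=x\circ u$ and $k=x\circ a$ with $a,u\in\mathcal U$. Then, with $h$ held fixed,*
$$|\partial_k\,\nu(h)^2|\le10|a|\,|u|^2.$$

*Proof* Take $|a|=|u|=1$. The derivative of $L(x)^{-1}h$ is $u'=-L(x)^{-1}(u\circ k)$. By (3.3),
$$\partial_k\,\nu(h)^2=2B(u,u')+\langle g'(x)k,P(u)x\rangle+\langle g,P(u)k\rangle.$$
In absolute value, these terms are at most $6$ by Lemma 5.2, $3$ by Lemma 5.1, and $1$ by (5.2). □

Lemma 5.3 concerns only the symmetric part of $g'$. This is enough, because the second derivatives of a vector field are determined by the derivatives of its symmetrized Jacobian, an identity familiar from linear elasticity. The rest of the next proof is the usual self-concordance argument [14].

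**Lemma 5.4** *Let $\Phi$ be a $C^2$ vector field on an open convex subset of a Euclidean affine space. Suppose that $\|h\|_x^2:=2\langle h,\Phi'(x)h\rangle$ is positive definite and that $|\partial_k\|h\|_x^2|\le12\|k\|_x\|h\|_x^2$ everywhere. If $x$ and $x+k$ are in the domain and $\rho=\|k\|_x<1/6$, then for all $h$ and $t\in[0,1]$,*
$$(1-6t\rho)\|h\|_x\le\|h\|_{x+tk}\le\frac{\|h\|_x}{1-6t\rho},$$
$$|\langle h,\Phi(x+k)-\Phi(x)-\Phi'(x)k\rangle|\le\frac{9\rho^2}{1-6\rho}\|h\|_x.$$

*Proof* The function $\phi(t)=\|k\|_{x+tk}$ satisfies $|\phi'|\le6\phi^2$, so $\phi(t)\le\rho/(1-6t\rho)$. Integrating $|\frac d{dt}\log\|h\|_{x+tk}|\le6\phi(t)$ gives the first claim.

Put $T(h,k,l)=\langle h,\Phi''(x)[k,l]\rangle$, which is symmetric in $k$ and $l$. The hypothesis says $|T(h,h,k)|\le6\|h\|_x^2\|k\|_x$. By polarization,
$$|T(h,l,k)+T(l,h,k)|\le12\|h\|_x\|l\|_x\|k\|_x.$$
The identity
$$T(h,k,k)=\big(T(h,k,k)+T(k,h,k)\big)-T(k,k,h)$$
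then gives $|T(h,k,k)|\le18\|h\|_x\|k\|_x^2$ at every point. So the Taylor remainder is at most
$$18\rho^2\|h\|_x\int_0^1\frac{1-t}{(1-6t\rho)^3}\,dt=\frac{9\rho^2}{1-6\rho}\|h\|_x.\qquad\square$$

### 5.2 Feasibility

From now on $w=\bar v^2$ with $\bar v\in\operatorname{int}\mathcal K$, and $\delta=\delta(x,s;\bar v)$. Multiplying $c,y,s,w$ by a common positive number does not change $\delta$, $\|\cdot\|_x$ or $\Delta x$. In the proofs of Sects. 5.2–5.5 we therefore assume $\lambda_{\min}(\bar v)=1$.

Then $g\succeq x^{-1}$, and (2.2) gives $p\preceq\langle g,p\rangle x$ for all $p\in\mathcal K$. This has two consequences. First, (5.1) holds with $\mathcal U=\mathcal J$ and $|u|^2=B(u)$, so Lemma 5.4 applies to $\Phi=-g$. Second, Lemma 5.1 applies to every $p\in\mathcal K$ with $\alpha=\langle g,p\rangle$. From (5.2), Lemma 5.1, (4.1) and self-duality we obtain

$$\pm h\preceq\|h\|_x\,x,\qquad\pm g'(x)h\preceq3\|h\|_x\,g,\qquad\pm(s-g)\preceq2\delta g.\tag{5.5}$$

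Moreover, for $u=L(x)^{-1}h$, Lemma 5.2 gives

$$|\langle u,(s-g)\circ k\rangle|=|\langle u\circ k,s-g\rangle|\le3\delta\|h\|_x\|k\|_x.\tag{5.6}$$

**Lemma 5.5** *If $(x,s)$ is strictly feasible and $\delta\le1/100$, then (3.1) has a unique solution, $\|\Delta x\|_x\le2.13\,\delta$, and $x^+\in\operatorname{int}\mathcal K$.*

*Proof* Suppose that $\langle k,q\rangle\ge0$ and $x\circ q+s\circ k=f$. Pair this equation with $u=L(x)^{-1}k$. By (3.4) and (5.6),
$$\big(\tfrac12-3\delta\big)\|k\|_x^2\le\langle u,f\rangle.$$
If $f=0$, then $k=0$ and $q=0$. Hence the square system (3.1) is nonsingular. For $f=w-x\circ s$, the right side is at most $\delta\|k\|_x$, so $\|\Delta x\|_x\le2\delta/(1-6\delta)\le2.13\,\delta$. The last claim follows from (5.5). □

### 5.3 Effect on the Proximity Measure

**Lemma 5.6** *Under the hypotheses of Lemma 5.5, $\delta(x^+,s^+;\bar v)\le64\delta^2$, and $(x^+,s^+)$ is strictly feasible.*

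*Proof* Let $k=\Delta x$ and $\rho=\|k\|_x$. Then $1-6\rho\ge0.87$. The last equation of (3.1) is $x\circ s^++s\circ k=w$, so
$$s^+=g(x)+g'(x)k-L(x)^{-1}\big((s-g)\circ k\big).$$
By Lemma 5.4 and (5.6),
$$|\langle h,s^+-g(x^+)\rangle|\le\Big(\frac{9\rho^2}{0.87}+3\delta\rho\Big)\frac{\|h\|_{x^+}}{0.87}\le64\delta^2\|h\|_{x^+}.$$
The third relation of (5.5), applied at $(x^+,s^+)$, shows that $s^+\in\operatorname{int}\mathcal K$. □

The measure also controls the relative distance to the weighted center.

**Lemma 5.7** *Under the same hypotheses, (1.1) has a unique feasible solution $(x(\bar v),s(\bar v))$. Repeated full steps with fixed target converge to it, and*
$$\exp(-25\delta)\,x\preceq x(\bar v)\preceq\exp(25\delta)\,x,\qquad\exp(-25\delta)\,s\preceq s(\bar v)\preceq\exp(25\delta)\,s.$$

*Proof* The iterates $(x_j,s_j)$ have proximities $\delta_j\le0.64^j\delta$. The local lengths $\rho_j$ of the primal steps therefore sum to at most $6\delta$. By (5.5), $\pm(x_{j+1}-x_j)\preceq\rho_jx_j$. Hence $x_j$ converges to a point $x^*$ between $\exp(-7\delta)x$ and $\exp(7\delta)x$. Also by (5.5), $s_j\to g(x^*)$. So the limit is a feasible solution of (1.1).

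Let $0\ne p\in\mathcal K$. By (5.5) and Lemma 5.4, $\log\langle p,g\rangle$ changes by at most $3\rho_j/0.87$ along step $j$, and so by at most $21\delta$ in total. Together with $\pm(s-g(x))\preceq2\delta g(x)$, this gives the bound for $s$.

Finally, every feasible solution has $x\in\operatorname{int}\mathcal K$, since a nonzero idempotent $f$ with $x\circ f=0$ would give $\langle f,w\rangle=0$. Two solutions with $x\ne x'$ would satisfy $\langle x-x',g(x)-g(x')\rangle<0$ by (3.4), which contradicts feasibility. □

### 5.4 Effect on the Duality Gap

**Lemma 5.8** *After a full step, $\langle x^+,s^+\rangle=\|\bar v\|_F^2$.*

*Proof* Take the trace of $x^+\circ s^+=\bar v^2+\Delta x\circ\Delta s$ and use $\langle\Delta x,\Delta s\rangle=0$. □

### 5.5 Updating the Target

The old and new targets need not share a Jordan frame.

**Lemma 5.9** *If $\|\bar v^+-\bar v\|_F\le\theta\lambda_{\min}(\bar v)$ with $\theta<1/2$, then*
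$$\delta(x,s;\bar v^+)\le\frac{\delta(x,s;\bar v)+2\theta+\theta^2}{(1-\theta)\sqrt{1-2\theta}}.$$

*Proof* Put $d=\bar v^+-\bar v$, so that $w^+=w+2\bar v\circ d+d^2$. By Lemma 2.1(ii), the operator $P(\bar v^{-1})L(\bar v)$ has norm at most one. Hence $\bar v\circ d\succeq-\theta w$ and $w^+\succeq(1-2\theta)w$. It follows that the new form (3.3) is at least $(1-2\theta)B$. Also $\lambda_{\min}(\bar v^+)\ge1-\theta$.

The same lemma gives $\|\bar v\circ u\|_F^2\le\langle w,u^2\rangle$. Therefore
$$|\langle u,w^+-w\rangle|\le2\theta\|\bar v\circ u\|_F+\theta^2\|u\|_F\le(2\theta+\theta^2)\sqrt{B(u)}.$$
Substituting in the first expression of (4.1) proves the claim. □

### 5.6 Complexity Bound

**Theorem 5.1** *Algorithm 1 is well defined and stops after at most $1+1001\,\ell(\Gamma)$ iterations. After each iteration the pair is strictly feasible, $\delta(x,s;\bar v)\le\tau$, and $\langle x,s\rangle=\|\bar v\|_F^2$.*

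*Proof* If $\delta\le1/150$, then $\delta<1/100$ after the target update, by Lemma 5.9. After the full step, $\delta\le0.0064<1/150$ by Lemma 5.6. The gap is given by Lemma 5.8.

The function $\lambda_{\min}$ is 1-Lipschitz for $\|\cdot\|_F$. So every iteration but the last traverses a part of $\Gamma$ whose $\ell$-length is at least $\theta/(1+\theta)=1/1001$. □

We can now prove the main result.

**Theorem 5.2** *Let $(x^0,s^0)$ be any strictly feasible pair, with NT-scaled point $v^0$, and let $\bar v\in\operatorname{int}\mathcal K$. Put*
$$\beta=\frac{\max\{\|v^0\|_F,\|\bar v\|_F\}}{\sqrt r},\qquad\lambda=\min\{\lambda_{\min}(v^0),\lambda_{\min}(\bar v)\}.$$
*Two runs of Algorithm 1, with*
$$O\Big(\sqrt r\,\log\frac{2\beta}{\lambda}\Big)$$
*iterations in total, give a strictly feasible pair with $\delta(x,s;\bar v)\le\tau$ and $\langle x,s\rangle=\|\bar v\|_F^2$. For $0<\zeta\le1/10$, a further $O(\log\log(1/\zeta))$ full steps give*
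$$\pm(x-x(\bar v))\preceq\zeta\,x(\bar v),\qquad\pm(s-s(\bar v))\preceq\zeta\,s(\bar v).$$
*The implied constants are absolute.*

*Proof* Scale the problem once by Lemma 2.2, so that the starting pair becomes $(v^0,v^0)$. This pair is the exact weighted center of the target $v^0$. Run Algorithm 1 along the segment from $v^0$ to $\beta e$.

Now undo the scaling. By (4.2) and Lemma 2.2, this does not change the proximity to the target $\beta e$. Run Algorithm 1 on the original problem along the segment from $\beta e$ to $\bar v$.

For $v\in\{v^0,\bar v\}$ we have $\|v-\beta e\|_F^2\le2r\beta^2$ and $\lambda_{\min}((1-\alpha)v+\alpha\beta e)\ge\max\{\lambda,\alpha\beta\}$. So each segment has $\ell$-length at most
$$\sqrt{2r}\,\beta\int_0^1\frac{d\alpha}{\max\{\lambda,\alpha\beta\}}=\sqrt{2r}\Big(1+\log\frac\beta\lambda\Big).$$
Theorem 5.1 gives the first claim. After $j$ further steps, $64\delta\le0.64^{2^j}$ by Lemma 5.6, and Lemma 5.7 gives the second. □

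**Corollary 5.1** *Let $(x^0,s^0)$ be strictly feasible with $x^0\circ s^0=(\bar v^0)^2$, where $\bar v^0\in\operatorname{int}\mathcal K$. Let $0<\epsilon\le\langle x^0,s^0\rangle/2$ and $t=(\epsilon/\langle x^0,s^0\rangle)^{1/2}$. A strictly feasible pair with $\langle x,s\rangle=\epsilon$ and $\delta(x,s;t\bar v^0)\le\tau$ is obtained*

(i) *in $O\big(\sqrt r\log(\kappa\langle x^0,s^0\rangle/\epsilon)\big)$ iterations, with $\kappa$ as in (1.2);*

(ii) *in $O\big(\frac{\|\bar v^0\|_F}{\lambda_{\min}(\bar v^0)}\log(\langle x^0,s^0\rangle/\epsilon)\big)$ iterations if all targets must be multiples of $\bar v^0$.*

*Part (i) also holds for an arbitrary strictly feasible pair with $\bar v^0:=v^0$.*

*Proof* In both settings $\|v^0\|_F=\|\bar v^0\|_F$ and $\lambda_{\min}(v^0)\ge\lambda_{\min}(\bar v^0)$. In the first setting, the inequality follows from (3.2) and Lemma 2.2. For the target $t\bar v^0$ we thus have $\beta/\lambda\le\kappa/t$, and Theorem 5.2 gives (i). For (ii), apply Theorem 5.1 to the segment from $\bar v^0$ to $t\bar v^0$. □

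The method also handles weights on the boundary of the cone, with the residual measured in the Frobenius norm. Write $\operatorname{cond}(x)=\lambda_{\max}(x)/\lambda_{\min}(x)$.

**Corollary 5.2** *Let $w_*\in\mathcal K$ and $\epsilon>0$, and let $(x^0,s^0)$ be strictly feasible. Put*
$$R=\frac{\langle x^0,s^0\rangle+\mathrm{Tr}\,w_*+\epsilon}{\min\{\epsilon,\lambda_{\min}(v^0)^2\}}.$$
*Then $O\big(\sqrt r\log R+\log\log(3\operatorname{cond}(x^0))\big)$ full steps give a strictly feasible pair with $\|x\circ s-w_*\|_F\le\epsilon$.*

*Proof* Take $w=\bar v^2=w_*+\epsilon e/(2\sqrt r)$. Then $\|w-w_*\|_F=\epsilon/2$, $\beta^2/\lambda^2\le2R$ and $\lambda_{\max}(w)\le R\epsilon$. By (3.2),
$$B(u)\le2\lambda_{\max}(w)\operatorname{cond}(x)\|u\|_F^2,$$
so $\|x\circ s-w\|_F\le\delta R\epsilon\sqrt{2\operatorname{cond}(x)}$.

By Lemma 5.5 and (5.5), each step at most doubles $\operatorname{cond}(x)$. This includes the scaled run, since scaling preserves the cone order. After the $N=O(\sqrt r\log R)$ steps of Theorem 5.2 and $j$ more, we have $\delta\le0.64^{2^j}$ and $\operatorname{cond}(x)\le2^{N+j}\operatorname{cond}(x^0)$. Hence $j=O(\log(2+N+\log R+\log\operatorname{cond}(x^0)))$ suffices. □

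*Remark 5.1* Apart from Lemma 5.8, we used only two properties of the linear constraints. They define an affine subset of $\mathcal J\times\mathcal J$ of dimension $\dim\mathcal J$, and $\langle x-x',s-s'\rangle\ge0$ on it. Theorem 5.2, without the gap formula, and Corollary 5.2 therefore hold for monotone linear weighted complementarity problems over any symmetric cone, given a strictly feasible start.

### 5.7 Replacing the Rank by a Barrier Parameter

Let $F$ be a $\vartheta$-self-concordant barrier, $\vartheta\ge1$, for $\{x\in\operatorname{int}\mathcal K:Ax=b\}$. For $h\in\ker A$ put $[h]=F''(x)[h,h]^{1/2}$. We use the following standard facts [13, Sects. 4.1–4.2]:

$$|F'''(x)[k,h,h]|\le2[k][h]^2,\qquad|F'(x)h|\le\sqrt\vartheta\,[h],\qquad\pm h\preceq[h]x,\tag{5.7}$$

$$\pm h\preceq x\quad\Longrightarrow\quad|F'(x)h|\le\vartheta\ \text{ and }\ [h]\le3\vartheta.\tag{5.8}$$

**Theorem 5.3** *In the setting of Theorem 5.2, suppose that $F'$ and $F''$ can be evaluated. Then a strictly feasible pair with $\delta(x,s;\bar v)\le\tau$ is obtained by*
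$$O\Big(\sqrt\vartheta\,\log(2r)\,\log\frac{2r\vartheta\beta}{\lambda}\Big)$$
*full primal Newton steps and one least-squares solve.*

*Proof* For $w\in\operatorname{int}\mathcal K$ and $t>0$, consider the field
$$\Phi_t(x)=\Lambda^2F'(x)+\frac{s^0-g(x)}t,$$
projected onto $\ker A$. Its local norm is $\|h\|_{x,t}^2=2\Lambda^2[h]^2+\nu(h)^2/t$. Let $\eta$ denote the dual norm of $\Phi_t(x)$.

*Newton steps.* By (5.7) and Lemma 2.4, condition (5.1) holds for the weight $w/t$, with $\mathcal U=L(x)^{-1}\ker A$ and $|u|=\|x\circ u\|_{x,t}$. Lemma 5.3 and (5.7) then give the hypothesis of Lemma 5.4, with constant $10+2$. Suppose $\eta\le1/100$. The Newton step has norm at most $2\eta$, so it is strictly feasible by (5.7). After the step,
$$\eta^+\le36\eta^2/(1-12\eta)^2\le1/200.$$

*Changes of $t$.* Let $t^+=t/(1+\gamma)$ with $|\gamma|\le1/(500\Lambda\sqrt\vartheta)$. Then
$$\Phi_{t^+}=(1+\gamma)\Phi_t-\gamma\Lambda^2F',\qquad\|h\|_{x,t^+}^2\ge(1-|\gamma|)\|h\|_{x,t}^2.$$
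The dual norm of $\Lambda^2F'$ is at most $\Lambda\sqrt\vartheta$. So $\eta\le1/200$ before the change implies $\eta\le1/100$ after it. We can therefore double or halve $t$ in $O(\Lambda\sqrt\vartheta)$ steps.

*The route.* Put $t_0=10^{-6}\lambda^2/(\Lambda^4\vartheta^2)$ and $t_1=10^4r\beta^2$. Begin in the scaled problem of Theorem 5.2, with $F$ transported by the scaling, $w=(v^0)^2$ and $t=t_0$. There $\Phi_{t_0}(x^0)=\Lambda^2F'(x^0)$. By (5.5) and (5.8),
$$\eta\le\Lambda^2\vartheta\sqrt{t_0}/\lambda=10^{-3}.$$
Increase $t$ to $t_1$. Then undo the scaling and replace the weight by $\bar v^2$. For each of the two weights, Lemma 2.4 and (5.7) give
$$\nu(h)^2\le2\Lambda^2[h]^2\,\mathrm{Tr}\,w,\qquad|\langle g,h\rangle|\le[h]\,\mathrm{Tr}\,w,$$
and $\mathrm{Tr}\,w\le10^{-4}t_1$. So after the replacement $\eta\le(1+10^{-4})/200+2\cdot10^{-4}<1/100$. Take one Newton step and decrease $t$ back to $t_0$. The total number of steps is $O(\Lambda\sqrt\vartheta\log(t_1/t_0))$, as claimed.

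*Recovering $s$.* At the end $w=\bar v^2$. For $h\in\ker A$, (5.5) and (5.8) give $\|h\|_{x,t_0}\le(5\Lambda\vartheta+\lambda_{\min}(\bar v)/\sqrt{t_0})\|h\|_x$. Hence
$$|\langle s^0-g,h\rangle|\le t_0\Big(\frac{\|h\|_{x,t_0}}{200}+\Lambda^2\vartheta\|h\|_x\Big)\le10^{-3}\lambda_{\min}(w)\|h\|_x.$$
The extension of this functional from $\ker A$ to $\mathcal J$ with least dual norm satisfies the same bound. It has the form $s-g$ with $s\in s^0+\operatorname{range}A^T$. Thus $\delta(x,s;\bar v)\le10^{-3}$, and $s\in\operatorname{int}\mathcal K$ by (5.5). □

*Remark 5.2* Equation (1.1) is symmetric in $x$ and $s$, so Theorem 5.3 also holds with a barrier for the dual feasible set and the two roles exchanged. Consider a strictly feasible semidefinite problem of order $r$ with $m$ linearly independent constraint matrices whose common kernel is trivial. Song and Zhang [19, Theorem 1.1] construct a barrier for its dual feasible set with $\vartheta=O(m\log^2(2mr))$. Since $m\le r^2$, the region of quadratic convergence of any weighted center is then reached in
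$$O\big(\sqrt m\,\log^2(2r)\,\log(2r\beta/\lambda)\big)$$
Newton steps.

## 6 An Example

We show that straight steps cannot achieve logarithmic dependence on $\kappa$ without leaving the weighted path. Let $r\ge3$ and $\mathcal K=\mathbb S^2_+\times\mathbb R^{r-2}_+$, and minimize $\xi$ over the points
$$x=(X,t,\dots,t)\in\mathcal K,\qquad X=\begin{pmatrix}1&t\\t&\xi\end{pmatrix}.$$
The optimal value is zero. Take $(\bar v^0)^2=(I,w_3,\dots,w_r)$ with all $w_i\ge1$, and put $W=\sum_{i\ge3}w_i$.

A dual slack $(S,s_3,\dots,s_r)$ satisfies the linear constraints exactly when $S_{22}=1$ and $2S_{12}+\sum s_i=0$. Substituting $S=\mu X^{-1}$ and $s_i=\mu w_i/t$ shows that the primal center $x_\mu$ of the target $\sqrt\mu\,\bar v^0$ is given by
$$\det X=\mu,\qquad t=\sqrt{\mu W/2}.$$

**Proposition 6.1** *Let $W\ge128$. Suppose that a primal feasible polygonal line starts at $x_1$ and ends at a point with $\xi\le\epsilon$, and that each of its points satisfies $\frac12x_\mu\preceq x\preceq2x_\mu$ for some $\mu>0$. Then it has at least $\frac{\sqrt W}{26}\log\frac W{2\epsilon}$ segments.*

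*Proof* At each point of the line, $\det X\le4\mu\le32t^2/W$. Consider a segment with end values $t'$ and $t''$. Since $\det X=\xi-t^2\ge0$ at both ends, we have $\det X\ge(t'-t'')^2/4$ at its midpoint. Therefore
$$\frac{|t'-t''|}{t'+t''}\le\sqrt{32/W}\le\frac12,$$
which gives $|\log(t'/t'')|\le13/\sqrt W$. Along the whole line, $t$ falls from $\sqrt{W/2}$ to at most $\sqrt\epsilon$. □

Here $\|\bar v^0\|_F^2/\lambda_{\min}(\bar v^0)^2=W+2$, which is also the initial gap. By Lemmas 5.5 and 5.7, the steps in Corollary 5.1(ii) stay in the neighborhood of the proposition. That bound is thus optimal in the worst case among straight-step methods confined to this neighborhood. With $w_i=\kappa^2$ and small $\epsilon$, the lower bound has the order of (1.2). Corollary 5.1(i) reaches the same weighted center with only logarithmic dependence on $\kappa$.

## 7 Conclusion

The equation $x\circ s=\bar v^2$ can be solved on any symmetric cone, from any strictly feasible pair, by full Newton steps whose number is of order $\sqrt r$ times a logarithm of the spread of the weights. The reason is that the monotone operator $-L(x)^{-1}\bar v^2$, normalized by $\lambda_{\min}(\bar v)^2$, is self-concordant with an absolute constant.

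Our bounds count exact linear solves, and we have neither optimized the constants nor tested the method numerically. It remains open whether the factor $\log(2r)$ in Theorem 5.3 is needed, and whether the bound of Theorem 5.2 can be attained with NT systems alone.
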